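# Lower Bounds for Makespan Approximation with Additional Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider makespan minimization on $m$ identical processors when the algorithm may use $k$ additional processors and must finish within $1+\varepsilon$ times the optimum for $m$ processors. For every $\gamma\in(0,1)$ we reduce 3-SAT of size $N$ to instances with integral processing times and a target makespan $T\le N^{1+\gamma}$. Satisfiable formulas need at most $m$ processors, and unsatisfiable ones need $m+\Omega(\log^* T)$. The hidden constant depends on $\gamma$.

Hence, if 3-SAT has no algorithm with running time $2^{N^{1-\Omega(1)}}$, then no constant $k$ allows running time $2^{(1/\varepsilon)^{1-\Omega(1)}}\mathrm{poly}(n)$. This nearly matches the best known running time for $k=0$. If $\mathrm P\ne\mathrm{NP}$, then no constant $k$ allows running time $\mathrm{poly}(n,1/\varepsilon)$. Unconditionally, rounding the configuration LP can require $\Omega(\log^*(1/\varepsilon))$ additional processors, even if at most three jobs fit on a processor. In contrast, known rounding results give a randomized fully polynomial algorithm for some $k=O(\log(1/\varepsilon))$. We derive corresponding bounds for uniform processors of which one is much faster than the rest.

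## 1 Introduction

An instance $I$ of $P||C_{\max}$ consists of $n$ jobs with processing times $p_j$ and $m$ identical processors. The jobs are to be distributed so that the largest load, the makespan, is as small as possible. We write $OPT(I)$ for this minimum. In $Q||C_{\max}$ the processors have speeds $s_1\ge\dots\ge s_m$, and each load is divided by the corresponding speed. Both problems can be approximated within $1+\varepsilon$ in time exponential in $1/\varepsilon$, up to logarithmic factors in the exponent, and polynomial in the input length $|I|$.

Jansen and Robenek [14] designed such schemes around the *configuration LP*. For a target makespan $T$, a configuration is a multiset of processing times with sum at most $T$. The LP asks for nonnegative multiplicities of configurations, at most $m$ in total, that cover every processing time as often as it occurs. They turn fractional solutions into schedules in two ways. One is a dynamic program, which causes the exponential running time. The other is a polynomial rounding step that opens a few extra bins, whose contents are moved to faster processors.

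This raises the question of how many extra bins it takes to shorten the exponential part, or to remove it. We call a schedule on $m+k$ identical processors with makespan at most $(1+\varepsilon)OPT(I)$ an *$(\varepsilon,k)$-schedule*. Logarithms are binary, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value of at most 1.

**Known Results.** The first approximation scheme for $P||C_{\max}$ is due to Hochbaum and Shmoys [11]. After a series of improvements, including [13, 5], Jansen [12] obtained running time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+|I|^{O(1)}$ for identical and uniform processors.

Chen, Jansen and Zhang [6] excluded running time $2^{O((1/\varepsilon)^{1-\gamma})}|I|^{O(1)}$ for $k=0$ under the Exponential Time Hypothesis. Refutations of that hypothesis have since been announced (see the remark in [1]). As noted in [12], their bound needs only the following weaker assumption. The *size* of a formula is the number of its variables plus the number of its clauses.

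> **Weak ETH.** There is no $\gamma>0$ such that 3-SAT on formulas of size $N$ can be decided in time $2^{O(N^{1-\gamma})}$.

Additional processors correspond to additive error in bin packing. Karmarkar and Karp [15] achieved error $O(\log^2 n)$, and Hoberg and Rothvoss [10] achieved $O(\log n)$. Rounding methods that use only the configurations of a given LP solution can lose $\Omega(\log n)$ bins [8, 16].

The closest work on the negative side is a preprint of OpenAI [17], which we cite from memory. As we recall it, it shows that the additive integrality gap of the configuration LP is unbounded and that every constant additive error is NP-hard to achieve, with rational item sizes and at most five items per bin. We claim no priority for these two statements. A lower bound that is nearly exponential in $1/\varepsilon$ needs more: the item sizes must be integers of nearly linear magnitude. We know of no earlier bound of this kind for any $k\ge1$.

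**Our Results.** Our main result is a reduction from 3-SAT that has such small processing times and tolerates $\Omega(\log^*T)$ additional processors (Theorem 2.7). It has the following consequences. Here $\gamma\in(0,1)$ is arbitrary, $c_\gamma>0$ depends only on $\gamma$, and the lower bounds on running time concern deterministic algorithms.

1. Under Weak ETH, $(\varepsilon,k)$-schedules with $k\le c_\gamma\log^*(1/\varepsilon)$ cannot be computed in time $2^{O((1/\varepsilon)^{1-\gamma})}|I|^{O(1)}$ (Theorem 2.8). Together with [12], the best exponent is then $(1/\varepsilon)^{1\pm o(1)}$ for every constant $k$.
2. If $\mathrm P\neq\mathrm{NP}$, they cannot be computed in time $\mathrm{poly}(|I|,1/\varepsilon)$ (Theorem 2.8).
3. Unconditionally, the configuration LP can be feasible for $m$ and $T$ although makespan $(1+\varepsilon)T$ requires $m+\Omega(\log^*(1/\varepsilon))$ processors. Also, bin packing with additive error $c\log^*n$ is strongly NP-hard for some $c>0$. Both statements hold when all sizes lie between a quarter and a half of the capacity (Corollary 2.9).
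4. The first two bounds hold for ordinary $(1+\varepsilon)$-approximation of $Q||C_{\max}$, even if one processor has speed at least $c_\gamma(1/\varepsilon)\log^*(1/\varepsilon)$ and all others have speed 1 (Theorem 3.1).

For comparison, we deduce from [10] that randomized fully polynomial algorithms exist once $c_\gamma\log^*(1/\varepsilon)$ is replaced by a large enough multiple of $\log(1/\varepsilon)$. The range between these two functions remains open. Our bounds are asymptotic, and the constants involved are very large.

**Methods.** A gadget that is used in a standard reduction can be defeated by moving a few of its jobs to an additional processor. We therefore represent each variable by a *switch*, which must commit to one of two states even after $K$ of its jobs have been removed. The switch encodes an interval covering problem in which two sides compete for a common supply of intervals. This idea, and the use of nested intervals along a tree, follow our recollection of [17]. We give a self-contained construction with three jobs per processor.

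The switches then have to be kept apart and connected using small numbers. Suppose $G$ switches are distinguished by labels from a range of size $R$. The free capacity of $k$ processors then permits about $kR$ incorrect combinations of jobs. We need $R=O(G)$, so that only a bounded number of errors falls on a typical switch. Such short labels have many coinciding sums. We exclude these by a less significant sum-of-squares digit, as in Behrend's construction [2]. This digit makes every wrong combination too long, so it does not increase the number of errors.

Connections to clauses need longer labels and suffer more errors, but they also carry many more jobs. They are routed one coordinate at a time, in the spirit of [6]. Finally, a PCP of nearly linear size makes the loss of a small fraction of the switches harmless.

**Organization of the paper.** Section 2 contains the reduction, followed by the lower bounds in Section 2.1 and the upper bound in Section 2.2. Section 3 treats uniform processors.

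## 2 Scheduling on Identical Processors

Fix $\gamma\in(0,1)$ and let $d=\lceil5/\gamma\rceil$. Throughout, $\varphi$ is a 3-CNF formula whose size $N$ is sufficiently large in terms of $\gamma$. Algorithm 1 lists the steps of the reduction.

> **Algorithm 1** The reduction
>
> 1. Turn $\varphi$ into a formula $\psi$ with a constant gap whose clauses lie on lines of a $d$-dimensional grid.
> 2. Build a switch for every variable of $\psi$.
> 3. Group the parts of the switches and clauses into pools, and create the holders that join them.
> 4. Encode every pool job and every holder as a processing time.

**Placing the formula on a grid.** We start from the nearly linear PCP theorem of Dinur [7], which builds on [4]. We combine it with the linear-size reduction to bounded occurrence from [18].

**Theorem 2.1** [7, 18]. *There are constants $\eta_0>0$ and $\Delta\ge3$ and a polynomial-time algorithm that maps $\varphi$ to a formula $\varphi'$ with $N(\log N)^{O(1)}$ clauses and the following properties. Each clause has three literals, possibly repeated, and each variable has at most $\Delta$ occurrences. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least an $\eta_0$ fraction of the clauses of $\varphi'$.*

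A *line of direction $j$* in the grid $U=\{0,\dots,g-1\}^d$ is a maximal set of points that agree outside coordinate $j$. Let $G=g^d$.

**Lemma 2.2.** *There is an absolute constant $\eta>0$ such that we can compute in polynomial time an integer $g$ with $N\le G\le N(\log N)^{O(1)}$ and a CNF formula $\psi$ with these properties.*

1. *The variables are distinct pairs $(u,\tau)$ of a point $u\in U$ and a layer $\tau\in\{0,\dots,2d-1\}$. Each occurs in at most six clauses.*
2. *Each clause has two or three literals on distinct variables, whose points lie on a common line.*
3. *If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least $\eta G$ clauses of $\psi$.*

*Proof.* We first recall a classical fact [3]: every permutation of $U$ is a product of $2d-1$ permutations that move points only along lines, of directions $1,2,\dots,d,\dots,2,1$ respectively. This is trivial for $d=1$. For $d>1$, take two copies of the set of lines of direction 1, and for each point join its line to the line of its image. This bipartite multigraph is $g$-regular, so it has a proper edge coloring with colors $0,\dots,g-1$. First move each point along its line until its first coordinate equals its color. Then move it to its destination line by induction within the hyperplane of that color. Finally move it along that line to its destination.

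Let $E$ be the set of literal occurrences in $\varphi'$. By taking disjoint copies of $\varphi'$ we may assume $|E|\ge N$. Let $g=\lceil(2|E|)^{1/d}\rceil$. For large $N$ we have $g\ge2\Delta$ and $2|E|\le G\le3|E|$.

Choose injections $\alpha,\alpha':E\to U$ such that $\alpha$ puts the occurrences of each variable on one line of direction 1, and $\alpha'$ does the same for the occurrences in each clause. Filling the lines one after another achieves this, since a line is more than half full when we leave it. Extend $\alpha'\circ\alpha^{-1}$ to a permutation of $U$ and factor it as above. Each $e\in E$ then follows a path $\alpha(e)=u_0,u_1,\dots,u_{2d-1}=\alpha'(e)$.

The variables $(u_\tau,\tau)$ are the *copies* of $e$. We require consecutive copies to be equal. For each variable of $\varphi'$, we also chain the layer-0 copies of its occurrences by equalities. Each equality is written as two clauses with two literals. Finally, we impose each clause of $\varphi'$ on the last copies of its three occurrences. Properties 1 and 2 hold, and satisfiability is preserved.

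Given an assignment for $\psi$, give each variable of $\varphi'$ the value of one of its layer-0 copies. If a clause of $\varphi'$ is violated, then $\psi$ has a violated clause that is either its copy or part of an equality for one of its variables. Each violated clause of $\psi$ is charged in this way at most $\Delta$ times. So for unsatisfiable $\varphi$, at least $\eta_0|E|/(3\Delta)$ clauses of $\psi$ are violated. We may take $\eta=\eta_0/(9\Delta)$. ∎

For each clause of $\psi$ we fix one line as in property 2.

**The switch.** A switch consists of *anchors* and *targets*, which have nonnegative integral positions, and *rods*, which have nonnegative integral lengths. Every anchor and every rod belongs either to the *main part* or to one of at most six *ports*. Each port has a sign $+$ or $-$.

A *placement* is a set of pairwise disjoint triples (anchor, rod, target). In each triple the anchor and the rod belong to the same part, and the anchor position $a$, the rod length $\ell$ and the target position $z$ satisfy
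$$z\le a+\ell .$$

**Lemma 2.3.** *Let $K,M\ge1$ be integers, let $D=8K$, and let the ports and their signs be given. There is a switch with the following properties.*

1. *It has as many targets as anchors, and as many main rods as main anchors. Each port has $DM$ anchors, $DM$ rods of length 0 and $DM$ rods of length 1.*
2. *For each sign $\sigma$ there is a placement that uses all anchors, in which the ports of sign $\sigma$ use only rods of length 0 and the other ports use only rods of length 1.*
3. *For every placement that misses at most $K$ targets, there is a sign $\sigma$ such that each port of sign $-\sigma$ uses at least $(D-2K)M$ rods of length 1.*
4. *All positions and lengths, and the number of anchors, are at most $W=M\cdot F(D)$, where $\log^*F(D)\le3D$. The switch can be built in time polynomial in $W$.*

*Proof.* In the construction we mark certain positions as *checkpoints*. A rod of length $\ell$ at an anchor with position $a$ *covers* the checkpoint $t$ if $a<t\le a+\ell$.

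*A tree.* Let $b_j=(D+1)^{j-1}$, so that
$$Db_1+\dots+Db_{j-1}=b_j-1. \tag{1}$$
Grow a rooted tree in breadth-first order, numbering its nodes from 1. Node $j$ receives $Db_j$ children if its depth is less than $D$, and is a leaf otherwise. Let $\nu$ be the number of nodes and $h$ the number of inner nodes. The root has *class* 0, and the children of node $j$ have class $j$. Thus the class of node $j$ is less than $j$.

Let $\lambda_j=(2\nu)^{h-j}$ for $0\le j\le h$. A node $x$ of class $i$ receives an interval $J_x=[a_x,a_x+\lambda_i]$. The root has $a_x=0$. The intervals of the children of $x$ start at
$$a_x,\quad a_x+2\lambda_{i+1},\quad a_x+4\lambda_{i+1},\quad\dots$$
They have length at most $\lambda_{i+1}$. Hence they lie in $J_x$, and any two are at distance at least $\lambda_{i+1}$.

*Anchors.* We form three kinds of *blocks*, each contained in $[0,\lambda_0]$.

- The *tree block* has a main anchor at $a_x$ for each node $x$ other than the root. It has a checkpoint at the right end of $J_x$ for each leaf $x$.
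- For $1\le j\le h$ there are $b_j$ many *$j$-blocks*. Each has $D$ main anchors at 0 and a checkpoint at $\lambda_j$.
- Each port has $M$ *port blocks*. Each has $D$ anchors of that port at 0 and a checkpoint at 1.

*Side $+$* consists of the tree block and the blocks of the ports of sign $+$. *Side $-$* consists of all other blocks. Each side has at most $\nu+6M$ blocks. Put $L=2\lambda_0(\nu+6M+1)$. The two sides have their *origins* at 0 and $2L$, and each origin carries $D$ further main anchors. The $i$-th block of a side is shifted to start at distance $2i\lambda_0$ to the right of its origin.

*Rods.* The main part has $D$ *long* rods of length $L$, and $Db_j$ rods *of class $j$* with length $\lambda_j$ for each $1\le j\le h$. We add rods of length 0 until there are as many main rods as main anchors. The ports receive the rods listed in property 1. The spacing has two consequences:

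- (A) No rod covers checkpoints of both sides.
- (B) A rod that is not long covers a checkpoint only if its anchor lies in the same block.

*Targets.* For each sign $\sigma$ we assign rods to all anchors as follows. The long rods go to the origin of side $\sigma$. The rods of class $j$ go to the anchors of the $j$-blocks if $\sigma=+$, and to the tree nodes of class $j$ if $\sigma=-$. The anchors of the ports of sign $-\sigma$ receive length 1. All remaining anchors receive length 0.

In both assignments every checkpoint is covered at least $D$ times. On side $\sigma$ the long rods do this. On the other side, a $j$-block or port block uses its own $D$ anchors, and a leaf uses the $D$ non-root nodes on its path.

For each assignment, sort the values $a+\ell$ in nonincreasing order. The target positions are the componentwise minima of the two sorted lists. This gives properties 1 and 2. Let $A(t)$ be the number of anchors at positions at least $t$. For a checkpoint $t$, each list has at least $A(t)+D$ entries that are at least $t$. Hence at least $A(t)+D$ targets lie at positions at least $t$.

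*Property 3.* Consider a placement that misses at most $K$ targets, and let $t$ be a checkpoint. At least $A(t)+D-K$ triples have $a+\ell\ge t$, and at most $A(t)$ of them have $a\ge t$. So every checkpoint is covered at least $D-K$ times.

Let $r_\sigma$ be the number of long rods that cover a checkpoint of side $\sigma$. By (A), $r_++r_-\le D$. We claim that $r_+\ge D-K$ or $r_-\ge D-K$.

Suppose that $r_-<D-K$. Then the checkpoint of every $j$-block is covered by a rod that is not long. By (B), this rod is anchored in the block, so its class is one of $1,\dots,j$. By (1), there are $Db_j+b_j-1$ rods of these classes, and the $j$-blocks take at least $b_j$ of them. Therefore, for every $j$,
$$\text{fewer than } Db_j \text{ rods of classes } 1,\dots,j \text{ are anchored in the tree block.} \tag{2}$$

Call a node $x$ of class $i$ *clean* if no rod of class $1,\dots,i$ covers a checkpoint in $J_x$. The root is clean. Let $x$ be a clean inner node with number $j$ and class $i$. A rod of class $i+1,\dots,j$ has length at most $\lambda_{i+1}$, so it covers checkpoints in the interval of at most one child of $x$. Since $x$ has $Db_j$ children, (B) and (2) show that one of them is clean.

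Repeating this step, we reach a clean leaf $y$, say of class $j$. Its checkpoint is covered by no rod of class $1,\dots,j$. No anchor lies in the interior of $J_y$, so no shorter rod covers it either. It is therefore covered by long rods only, and $r_+\ge D-K$. This proves the claim.

Choose $\sigma$ with $r_\sigma\ge D-K$. Then $r_{-\sigma}\le K$. The checkpoint of each port block on side $-\sigma$ is thus covered by at least $D-2K$ rods that are not long. By (B), these are rods of length 1 anchored in that block. Summing over the $M$ blocks of a port gives property 3.

*Property 4.* All positions and lengths, and the number of anchors, are at most $3L\le M\cdot F(D)$, where $F(D)=48\nu(2\nu)^h$. Let $\nu_i$ be the number of nodes of depth at most $i$. Then $\nu_1=D+1$, and (1) gives $\nu_{i+1}=(D+1)^{\nu_i}\le2^{2^{\nu_i}}$ for $1\le i<D$. Hence $\log^*\nu\le3D-2$. Since $h<\nu$ and $\nu\ge9$, we have $F(D)\le2^{2^\nu}$, and so $\log^*F(D)\le3D$. ∎

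**Pools and holders.** Set
$$K=\left\lfloor\frac{\log^*N-2}{24}\right\rfloor,\qquad D=8K,\qquad M=12dg. \tag{3}$$
Then $\log^*F(D)\le\log^*N-2$, so $F(D)\le\log N$ and $W\le M\log N$.

Each variable of $\psi$ receives a switch with one port for each of its occurrences. The sign of the port is the sign of the literal.

There are two kinds of jobs. Jobs of the first kind have a *weight* $w$ and are grouped into *pools*.

- For each variable, its targets form a pool, its main rods form a pool, and the rods of each port form a pool. A target at position $z$ has weight $z$. A rod of length $\ell$ has weight $-\ell$.
- A clause with $q\in\{2,3\}$ literals has a pool with $DM$ jobs of weight 1 and $(q-1)DM$ jobs of weight 0.

Jobs of the second kind are *holders*. A holder names two pools and has a *bound* $\beta$.

- Each anchor is a holder. It names the target pool of its switch and the rod pool of its part. Its bound is its position.
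- Each occurrence of a variable in a clause has $DM$ holders, called *links*. They name the corresponding port pool and the clause pool. Their bound is 0.

Every pool contains exactly as many jobs as there are holders that name it. Let $m$ be the number of holders, so that there are $3m$ jobs.

Next we give each pool $p$ a *role* $\rho(p)$, a point $u(p)\in U$ and a *tag* $\theta(p)$.

- A pool of the variable $(u,\tau)$ has point $u$ and tag 0. Its role records $\tau$ and which of the at most eight pools of the variable it is.
- The role of a clause pool is the direction $j$ of the line of the clause. Its point is the point of that line with $j$-th coordinate 0. Clauses with the same line receive distinct tags in $\{0,\dots,M-1\}$. This is possible because a line carries at most $2dg$ variables.

We number the roles $1,\dots,17d$. A pool is determined by its role, point and tag.

**Processing times.** For a pool $p$ let
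$$v(p)=\Big(5^{\rho(p)},\ \ \sum_{j=1}^d u_j(p)(2g)^{j-1},\ \ \theta(p),\ \ \|u(p)\|_2^2\Big).$$
Each job has five *digits* $f_1,\dots,f_5$. A job of weight $w$ in pool $p$ has digits $(v(p),w)$. A holder with pools $p,p'$ and bound $\beta$ has digits $-(v(p)+v(p'),\beta)$. We have $|f_i|\le R_i$, where
$$R_1=2\cdot5^{17d},\quad R_2=2^dG,\quad R_3=M,\quad R_4=2dg^2,\quad R_5=W.$$
Define
$$\kappa_1=f_1,\qquad \kappa_i=4R_i\kappa_{i-1}+f_i\quad(2\le i\le5),\qquad P_i=\prod_{j\le i}5R_j.$$
By induction, $|\kappa_i|\le P_i$. The processing time of the job is $5P_5+\kappa_5$, and the target makespan is $T=15P_5$.

All processing times lie in $[4P_5,6P_5]\subset(T/4,T/2)$. So at most three jobs fit on a processor, and three jobs fit exactly if $\sum\kappa_5\le0$. For any three jobs we have $|\sum f_i|<4R_i$. Therefore, for $2\le i\le 5$,
$$\sum\kappa_i\le0\ \Rightarrow\ \sum\kappa_{i-1}\le0,\qquad\qquad \sum\kappa_i=0\ \Leftrightarrow\ \sum f_1=\dots=\sum f_i=0. \tag{4}$$

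We call a processor *regular* if it runs exactly one holder and one job from each of the holder's two pools, with weights satisfying $w+w'\le\beta$. Its load is then $T+w+w'-\beta\le T$.

**Lemma 2.4.** *In a schedule on $m+k$ processors with makespan at most $T$, the processors that are not regular run at most $24kP_3$ jobs. At most $24kP_2$ of these jobs are targets.*

*Proof.* Call a processor *full* if it runs three jobs. There are $3m$ jobs and $3(m+k)$ places. So at most $3k$ processors are not full, and they run at most $6k$ jobs.

Let $i\in\{2,3\}$. Call a processor *$i$-exact* if it is full and its jobs satisfy $\sum\kappa_i=0$. The sum of $\kappa_i$ over all jobs is zero, because the holders cancel the pool jobs. Its sum over the full processors is therefore at least $-6kP_i$. By (4), each full processor contributes a nonpositive integer. Hence at most $6kP_i$ full processors are not $i$-exact. The processors that are not $i$-exact thus run at most $6k+18kP_i\le24kP_i$ jobs.

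It remains to show that a processor is regular if it is 3-exact, or if it is 2-exact and runs a target.

Consider a 2-exact processor. Its first digits sum to zero, so it runs one or two holders. With two holders, a power of 5 would be a sum of four powers of 5, which is impossible modulo 4. So it runs one holder, with pools $p,p'$, and two pool jobs. By uniqueness of the base-5 representation, these jobs have roles $\rho(p)$ and $\rho(p')$. Let $u$ and $u'$ be their points. Adding two points causes no carries in base $2g$, so the second digits give
$$u=u(p)+e,\qquad u'=u(p')-e$$
for some integer vector $e$.

If the processor runs a target, then the holder is an anchor and all tags involved are zero. The processor is then 3-exact. So in both cases we may assume 3-exactness. By (4), the sum of the fourth digits is at most zero. This sum equals
$$2\|e\|_2^2+2\langle e,\,u(p)-u(p')\rangle .$$

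The inner product vanishes. For an anchor, this is because $u(p)=u(p')$. For a link whose clause pool $p'$ has direction $j$, the points $u(p)$ and $u(p')$ differ at most in coordinate $j$. All pools of role $\rho(p')$ have $j$-th coordinate 0, so $e_j=0$.

It follows that $e=0$. At most one of the two roles allows a nonzero tag, so the third digits show that the tags agree as well. The two jobs therefore belong to $p$ and $p'$. The first four digit sums are now zero, and the fifth gives $w+w'\le\beta$. ∎

**Assignments and schedules.** Write $P_2=CG$, where $C=25\cdot2^dR_1$ depends only on $d$. Then $P_3=5MCG$.

**Lemma 2.5.** *If $\psi$ is satisfiable, there is a schedule on $m$ processors with makespan at most $T$. In every case, the configuration LP for $m$ and $T$ is feasible.*

*Proof.* Take a satisfying assignment and read true as $+$. Give each holder its own processor. For a variable with value $\sigma$, fill the processors of its anchors by the placement for $\sigma$ from Lemma 2.3(2). In each port, $DM$ rods remain, and we give them to its links. If the literal is true, all of them have length 1.

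For each clause, put the $DM$ jobs of weight 1 on the links of a true literal, and the jobs of weight 0 on the other links. All processors are regular.

For the LP, take both placements of every switch, each triple with multiplicity $1/2$. This covers all anchors, targets and main rods. In each port it leaves $DM/2$ rods of each length, which we give to the links. Every clause has at least two literals, so at least $DM$ of its links have a rod of length 1. Put the jobs of weight 1 on such links, and the other clause jobs on the remaining links. The total multiplicity is $m$. ∎

**Lemma 2.6.** *If there is a schedule on $m+k$ processors with makespan at most $T$, then some assignment violates at most $264\,kCG/K$ clauses of $\psi$.*

*Proof.* Call a job *lost* if its processor is not regular. Call a variable *bad* if more than $K$ of its targets are lost. Call a clause *bad* if it contains a bad variable or if more than $KM$ jobs of its pool are lost. By Lemma 2.4, the number of bad clauses is at most
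$$6\cdot\frac{24kCG}{K}+\frac{24k\cdot5MCG}{KM}=\frac{264\,kCG}{K}.$$

For a variable that is not bad, the regular processors of its anchors form a placement that misses at most $K$ targets. Give the variable the value $\sigma$ from Lemma 2.3(3). Set the bad variables arbitrarily.

Suppose that a clause is violated but not bad. Each of its at most three ports uses at least $(D-2K)M$ rods of length 1 at anchors. So at most $6KM$ such rods are available for its links. On the other hand, at least $DM-KM=7KM$ of its jobs of weight 1 run on regular processors, and each of them needs one of these rods. This is a contradiction. Hence only bad clauses are violated. ∎

### 2.1 Lower bounds for the running time and the integrality gap

The lemmas combine to give our main theorem.

**Theorem 2.7.** *For every $\gamma\in(0,1)$ there are $c>0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ of sufficiently large size $N$, it outputs integers $m\le T$ with $N\le T\le N^{1+\gamma}$, and $3m$ jobs with integral processing times in $(T/4,T/2)$, such that:*

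1. *If $\varphi$ is satisfiable, there is a schedule on $m$ processors with makespan at most $T$.*
2. *If $\varphi$ is unsatisfiable, every schedule with makespan at most $T$ uses more than $m+c\log^*T$ processors.*
3. *In both cases the configuration LP for $m$ and $T$ is feasible.*

*Proof.* With constants depending on $d$, we have
$$T=O(G\cdot M\cdot g^2\cdot W)=O(G^{1+4/d}\log N).$$
Since $4/d<\gamma$ and $G\le N(\log N)^{O(1)}$, this is at most $N^{1+\gamma}$ for large $N$. Also $T\ge G\ge N$. There are at most $2dG$ variables, each with at most $W$ anchors and at most $W$ links. So $m\le4dGW\le T$, and the construction takes polynomial time.

Statements 1 and 3 follow from Lemmas 2.2 and 2.5. For statement 2, note that $\log^*T\le\log^*N+1\le25K$ for large $N$, by (3). Let $c=\eta/(7000C)$. Suppose that there is a schedule with makespan at most $T$ on $m+k$ processors, where $0\le k\le c\log^*T$. By Lemma 2.6, some assignment violates at most $6600\,cCG<\eta G$ clauses of $\psi$. By Lemma 2.2, $\varphi$ is satisfiable. ∎

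From now on let $c_\gamma=c/5$, with $c$ as in Theorem 2.7.

**Theorem 2.8.** *Let $\gamma\in(0,1)$, and let $k(\varepsilon)\le c_\gamma\log^*(1/\varepsilon)$ for all sufficiently small $\varepsilon$. In particular, $k$ may be any constant. Suppose that a deterministic algorithm computes an $(\varepsilon,k(\varepsilon))$-schedule for every instance $I$ of $P||C_{\max}$ and every $\varepsilon$.*

1. *If it runs in time $\mathrm{poly}(|I|,1/\varepsilon)$, then $\mathrm P=\mathrm{NP}$.*
2. *If it runs in time $2^{O((1/\varepsilon)^{1-\gamma})}|I|^{O(1)}$, then Weak ETH fails.*

*Proof.* Run the algorithm on the instance of Theorem 2.7 with $\varepsilon=1/(T+1)$. It uses at most $m+c\log^*T$ processors. If $\varphi$ is satisfiable, its makespan is an integer of value at most $(1+\varepsilon)T<T+1$. If $\varphi$ is unsatisfiable, its makespan exceeds $T$. This decides satisfiability.

In the first case the total time is polynomial in $N$. In the second it is $2^{O(N^{(1+\gamma)(1-\gamma)})}=2^{O(N^{1-\gamma^2})}$. ∎

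The same proof applies to randomized algorithms under the randomized versions of the two assumptions.

**Corollary 2.9.** *There is a constant $c'>0$ for which the following hold, even if all processing times lie in $(T/4,T/2)$.*

1. *For every sufficiently small $\varepsilon$ there is an instance whose configuration LP for $m$ and $T$ is feasible, while every schedule with makespan at most $(1+\varepsilon)T$ uses more than $m+c'\log^*(1/\varepsilon)$ processors.*
2. *It is NP-hard to distinguish bin packing instances that fit into $m$ bins of capacity $T$ from those that need more than $m+c'\log^*n$ bins, even if all numbers are written in unary.*

*Proof.* Use Theorem 2.7 with $\gamma=1/2$. For statement 1, take an unsatisfiable formula of size $N=\lfloor\varepsilon^{-1/2}\rfloor$. Then $\varepsilon T<1$, so a makespan of at most $(1+\varepsilon)T$ is at most $T$. Moreover $\log^*T\ge\log^*(1/\varepsilon)-1$. For statement 2, observe that $T$ is polynomial in $N$ and $n\le3T$. ∎

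The geometric rounding in [14] enlarges each job by a factor of at most $1+\delta$ and the bins by exactly that factor, so it keeps the LP feasible. Statement 1 therefore also applies to the rounded LP used there. It holds for every rounding method, including methods that introduce new configurations.

### 2.2 An upper bound with logarithmically many additional processors

The results of this subsection are routine consequences of the following theorem. We include them to show how far the lower bounds could at most be extended.

**Theorem 2.10** [10]. *There is a randomized algorithm that, in expected polynomial time, packs any bin packing instance into $z+O(\log(2+z))$ bins. Here $z$ is the smallest total multiplicity of a solution of the configuration LP.*

**Lemma 2.11.** *Let $1/\delta\ge2$ be an integer. Consider $n$ items whose sizes are multiples of $\delta^2$ in $(\delta,1]$. If the configuration LP for $m$ bins of capacity $1+\delta$ is feasible, then a packing into $m+O(\log(1/\delta))$ such bins can be found in expected time $\mathrm{poly}(n,1/\delta)$.*

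*Proof.* Separation for the dual LP is a knapsack problem with integral capacity $O(\delta^{-2})$. So a basic solution $x$ of minimum total multiplicity can be found in polynomial time [9]. It has at most $\delta^{-2}$ nonzero entries. Pack $\lfloor x_i\rfloor$ bins according to each configuration $i$. The remaining items have LP value at most $\sum_i(x_i-\lfloor x_i\rfloor)\le\delta^{-2}$. Apply Theorem 2.10 to them. ∎

**Theorem 2.12.** *For $\varepsilon\le1/2$, an $(\varepsilon,O(\log(1/\varepsilon)))$-schedule can be computed in expected time $\mathrm{poly}(|I|,1/\varepsilon)$.*

*Proof.* Let $1/\delta=\lceil4/\varepsilon\rceil$, and search for the makespan up to a factor $1+\delta$ by dual approximation [11]. Scale the current guess to 1. Reject it if some job exceeds 1 or the total size exceeds $m$.

Round each job larger than $\delta$ up to a multiple of $\delta^2$. This enlarges it by a factor of at most $1+\delta$. If $OPT(I)\le1$, the LP of Lemma 2.11 is feasible, so we reject if it is not. Otherwise we pack the rounded jobs by that lemma. We then add each remaining job to a processor of load less than 1, which exists by the bound on the total size. All loads are at most $1+\delta$. ∎

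## 3 Scheduling on Uniform Processors

A fast processor acts like a supply of additional processors: at makespan $(1+\varepsilon)T$ it has spare capacity $\varepsilon s_1T$. Jansen and Robenek [14] use this to absorb their extra bins when the speeds differ by a factor of order $(1/\varepsilon)\log^2(1/\varepsilon)$. We consider the simplest such setting, in which $s_2=\dots=s_m=1$. Unless $\mathrm P=\mathrm{NP}$, no constant multiple of $1/\varepsilon$ is a large enough speed for a fully polynomial scheme.

**Theorem 3.1.** *Consider the problem of computing a schedule with makespan at most $(1+\varepsilon)OPT(I)$ for $Q||C_{\max}$, where $\varepsilon\le1/2$ and $s_2=\dots=s_m=1$.*

1. *Let $\gamma\in(0,1)$, and restrict the inputs to $s_1\ge c_\gamma(1/\varepsilon)\log^*(1/\varepsilon)$. No deterministic algorithm has running time $\mathrm{poly}(|I|,1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$. None has running time $2^{O((1/\varepsilon)^{1-\gamma})}|I|^{O(1)}$ unless Weak ETH fails.*
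2. *There is a constant $C'$ such that inputs with $s_1\ge C'(1/\varepsilon)\log(1/\varepsilon)$ can be solved by a randomized algorithm in expected time $\mathrm{poly}(|I|,1/\varepsilon)$.*

*Proof.* For statement 1, take the instance of Theorem 2.7, with all its processors at speed 1. Let $\varepsilon=1/(T+1)$ and $a=\lfloor(c/4)\log^*T\rfloor$. For large $T$ we have $a\ge c_\gamma\log^*(1/\varepsilon)$. Add one processor of speed $s_1=a/\varepsilon$ and one job of size $s_1T$.

If $\varphi$ is satisfiable, the optimum is at most $T$. Conversely, consider a schedule with makespan at most $(1+\varepsilon)T$. The slow processors have integral loads, and hence loads at most $T$. So the new job runs on the fast processor. The other jobs there have total size at most $\varepsilon s_1T=aT$, so there are at most $4a\le c\log^*T$ of them. Give each its own additional processor of speed 1. By Theorem 2.7, $\varphi$ is satisfiable. The bounds on the running time follow as in Theorem 2.8.

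For statement 2, choose $\delta$ and scale the guessed makespan to 1 as in Theorem 2.12. Put all jobs larger than 1 on the fast processor, and let $S$ be its remaining capacity. Reject if $S<0$ or if the total size exceeds $s_1+m-1$. Round the jobs in $(\delta,1]$ as before, obtaining sizes $\bar p_1>\bar p_2>\cdots$ with multiplicities $n_j$.

Set up the configuration LP for $m-1$ bins of capacity $1+\delta$. Add variables $0\le y_j\le n_j$ for the jobs of size $\bar p_j$ on the fast processor, subject to $\sum_j\bar p_jy_j\le(1+\delta)S$. This LP is feasible if $OPT(I)\le1$, and it can be solved as in Lemma 2.11. Reject if it is infeasible.

Let $Y_j=y_1+\dots+y_j$ and $Y_0=0$. Put $\lceil Y_j\rceil-\lceil Y_{j-1}\rceil\le n_j$ jobs of size $\bar p_j$ on the fast processor. By summation by parts, their total size is at most $\sum_j\bar p_jy_j+1$.

For every $j$, the number of remaining jobs of size at least $\bar p_j$ is at most the fractional number of such places in the configurations. A place can be given to a smaller job, so the LP for the remaining jobs is feasible with $m-1$ bins. Apply Lemma 2.11 and move the contents of the extra bins to the fast processor. For sufficiently large $C'$, its load is at most
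$$(1+\delta)s_1+O(\log(1/\delta))\le(1+2\delta)s_1 .$$

Finally, add each job of size at most $\delta$ to a processor whose load is less than its speed. The makespan is at most $1+2\delta$. Together with the search, this gives the ratio $(1+\delta)(1+2\delta)\le1+\varepsilon$. ∎

## References

[1] E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[4] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.

[5] S. Berndt, M. A. Deppert, K. Jansen, L. Rohwedder. Load balancing: the long road from theory to practice. *ALENEX*, 2022.

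[6] L. Chen, K. Jansen, G. Zhang. On the optimality of exact and approximation algorithms for scheduling problems. *J. Comput. Syst. Sci.* 96, 2018. arXiv:1310.0398.

[7] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[8] F. Eisenbrand, D. Pálvölgyi, T. Rothvoß. Bin packing via discrepancy of permutations. *ACM Trans. Algorithms* 9, 2013.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[10] R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA*, 2017.

[11] D. S. Hochbaum, D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM* 34, 1987.

[12] K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.

[13] K. Jansen, K.-M. Klein, J. Verschae. Closing the gap for makespan scheduling via sparsification techniques. *ICALP*, 2016. arXiv:1604.07153.

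[14] K. Jansen, C. Robenek. Scheduling jobs on identical and uniform processors revisited. *WAOA 2011*, LNCS 7164, 109–122.

[15] N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.

[16] A. Newman, O. Neiman, A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. *FOCS*, 2012.

[17] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, 2026. Title and contents are cited from memory; no proof here relies on this work.

[18] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
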